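# Dual-equivariant quantum neural networks with data re-uploading are efficiently universal without ancillas

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum gates that commute with global rotations and with permutations of $N$ qubit pairs span a space of only polynomial dimension. This raises the question of whether point-cloud classifiers built from them can do anything that is classically hard. We show that the answer depends on how often the data are uploaded. A network with $L$ uploads can be evaluated classically in time $N^{O(L)}$, so the recently proposed HyQuRP model is simulable in polynomial time. With polynomially many uploads, four fixed dual-equivariant generators reproduce, with polynomial overhead, every invariant function computed by an unconstrained quantum network on $N-2$ qubits. The construction keeps the $2N$ qubits, initial state, encoding and measurements of HyQuRP. It is uniformly accurate on all separated, non-collinear clouds that avoid the origin, including highly symmetric ones.

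## I. Introduction

An equivariant model builds the symmetries of its task into every layer. In quantum machine learning (QML), this means that every trainable gate commutes with a group representation [1, 2]. For 3D point clouds the group is $\mathrm{SO}(3)\times\mathfrak S_N$. Park and Park [3] assigned two qubits to each point, characterized the gates that commute with rotations and pair permutations, and used them to build the classifier HyQuRP. From experiments with at most six points, they suggested that its exponentially large Hilbert space may give a representational advantage.

Known theory gives reason to doubt this. Permutation-invariant gates span an algebra of polynomial dimension, and their action on product states is classically tractable [4, 5]. Universality within that algebra [6] therefore does not give general quantum computation. Symmetric circuits can compute every graph property in BQP [7], but the construction moves the computation to workspace qubits that permutations leave fixed. A dual-equivariant network has no such workspace. Its gates cannot single out a pair of qubits or a direction in space.

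In this paper, we show that the data can supply both. Repeated uploads let the network select two points in superposition and use them as a reference frame. It can then address the other qubits by the positions of their points and run an arbitrary circuit on them.

Our results are the following.

- We prove that dual-equivariant networks with re-uploading simulate unconstrained quantum networks on invariant tasks, with polynomial overhead and no ancillas (Theorem 5).
- We deduce universal approximation and BQP-hardness for these networks (Corollary 6).
- We show that re-uploading is essential. Networks with a bounded number of uploads are classically simulable, and HyQuRP cannot distinguish a cloud from its mirror image (Proposition 3 and Observation 4).

## II. Preliminaries

### A. Dual-equivariant networks

A cloud is a tuple $P=(p_1,\dots,p_N)$ of points in the unit ball of $\mathbb R^3$. Its *orbit* consists of its rotated and reordered copies. Point $j$ owns two qubits, with Pauli vectors $\sigma_j$ and $\sigma'_j$. As in [3], the initial state $\psi_0$ is a singlet on each pair, and the encoding layer is

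$$E=E(P)=\exp\Big(i\sum_j p_j\cdot\sigma_j\Big).$$

The encoding scale of [3] is absorbed into the coordinates. An *upload* is an application of $E$ or of $E^{-1}=E(-P)$. With $J=\sum_j\sigma_j$ and $J'=\sum_j\sigma_j'$, our generators are

$$K=\sum_j\sigma_j\cdot\sigma_j',\qquad K^2,\qquad J\cdot J,\qquad J\cdot J'. \tag{1}$$

Each is a sum of terms on at most two pairs. Each commutes with global $\mathrm{SU}(2)$ rotations and with pair permutations.

A *dual-equivariant network* is a product $V(P)$ of uploads and gates $e^{i\theta H}$, with $H$ from (1) and angles independent of $P$. Its *length* is the number of factors. HyQuRP measures $H^\pm_{ij}=(\sigma_i\pm\sigma_i')\cdot(\sigma_j\pm\sigma'_j)$. We need only the sum-pooled output

$$f(P)=-\frac18\sum_{i<j}\langle\psi_0|V(P)^\dagger H^+_{ij}V(P)|\psi_0\rangle. \tag{2}$$

Rotating or reordering $P$ conjugates every upload by the same unitary. That unitary fixes $\psi_0$ and commutes with the gates and with $\sum_{i<j}H_{ij}^+$. Hence $f$ is exactly invariant for any number of uploads, as in the general framework of [1].

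### B. Unconstrained networks and nondegenerate clouds

An *unconstrained network* is a re-uploading circuit [8] with no symmetry requirement. It starts in $|0\cdots0\rangle$ and applies $T\ge1$ gates. Each is either an arbitrary one- or two-qubit gate, or a data gate $\exp(it\,p_{j\alpha}Z_k)$ with $|t|\le1$, for any point $j$, coordinate $\alpha$ and qubit $k$. Its output $g(P)$ is the probability that the first qubit reads $1$. Replacing the gates one at a time gives

$$|g(P)-g(\tilde P)|\le 2T\max_j|p_j-\tilde p_j|. \tag{3}$$

Let $\mathcal X_{N,\delta}$ be the set of *$\delta$-nondegenerate* clouds, defined by

$$\delta\le|p_j|\le1,\qquad |p_i-p_j|\ge\delta\ \ (i\ne j),\qquad \max_{i,j}|p_i\times p_j|\ge\delta .$$

Radii may coincide, and the cloud may have a nontrivial symmetry group. Regular polygons and polyhedra are included.

### C. Available operators

Fix an accuracy $\varepsilon$ and put $\Lambda=NT/(\delta\varepsilon)$. "Polynomial" means $\Lambda^{O(1)}$ with absolute constants. Operators are functions of $P\in\mathcal X_{N,\delta}$, and constant global phases are ignored.

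A unitary $U(P)$ is *realizable* if, for every $\eta>0$, a single network of length $\mathrm{poly}(\Lambda,1/\eta)$ is $\eta$-close to it in operator norm for all $P$. We require this network to be computable in time $\mathrm{poly}(\Lambda,1/\eta)$. A Hermitian $H(P)$ of polynomial norm is *available* if $e^{itH}$ is realizable, uniformly in $|t|\le1$. A general operator $H_1+iH_2$ is available if its Hermitian parts $H_1,H_2$ are.

**Lemma 1.** *Realizable unitaries are closed under inverses and products of polynomial length. Available operators are closed under adjoints, commutators, and conjugation by realizable unitaries. They are also closed under linear combinations with polynomially many terms and polynomially bounded coefficients independent of $P$.*

A function of boundedly many variables is *tame* if it is efficiently computable and has a polynomial bound and Lipschitz constant on the relevant box. We write $[x]$ for $x$ clipped to $[0,1]$. A quotient or square root is made tame by clipping its denominator or argument from below at an inverse polynomial.

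An operator $X$ has *frequency* $\nu$ under a unitary $U$ if $UXU^\dagger=e^{i\nu}X$. It has frequency $\nu$ under a Hermitian $G$ if $[G,X]=\nu X$.

**Lemma 2 (filtering).** *Let $H=\sum_xH_x$ be available, with $\|\sum_xc_xH_x\|$ polynomial whenever all $|c_x|\le1$. Suppose that each $H_x$ has a frequency vector $\nu(x)$ under a bounded list of realizable unitaries and available Hermitian operators. Then $\sum_xh(\nu(x))H_x$ is available for every tame $h$ that is $2\pi$-periodic in the unitary frequencies.*

The decomposition and the frequencies may depend on $P$. The norm condition holds in all our applications, because $H$ is a direct sum of blocks, each with polynomially many terms of polynomial norm.

Both lemmas are proved in Appendix A.1. They are forms of standard tools, namely product formulas [9] and Fourier synthesis in ensemble control [10, 11]. Each use raises the degree of the polynomial, so we nest them only a bounded number of times.

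## III. Theory of dual-equivariant circuits with data re-uploading

### A. Constraints on circuits with few uploads

**Proposition 3.** *Consider a circuit on $\psi_0$ with $L\ge1$ uploads. Let its other gates be generated by (1), by the HyQuRP generators $P_k^\pm$, or by any pair-permutation-invariant Hamiltonians specified by their matrix entries on permutation orbits. All values $\langle H^\pm_{ij}\rangle$ can be computed classically to error $\eta$ in time $N^{O(L)}\,\mathrm{poly}(\text{input size},\log(1/\eta))$.*

The case $L=1$ is essentially the qudit form of the result of [4]. It applies to HyQuRP at any depth and with all cycle lengths $k\le N$. That model has a further limitation.

**Observation 4.** *$P_k^-=0$ for odd $k$. For all parameter values, HyQuRP has the same output on $P$ and on $-P$.*

HyQuRP is thus invariant under all of $\mathrm O(3)$, which is the drawback that [3] attributes to inner-product encodings. The proofs are in Appendices A.2 and A.3.

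### B. Efficient universality

Re-uploading removes both limitations.

**Theorem 5.** *Let $N\ge5$ and $\delta,\varepsilon\in(0,1)$. Let $g$ be the output of an unconstrained network with $T$ gates on $N-2$ qubits. There is a dual-equivariant network on $2N$ qubits, of length $\mathrm{poly}(N,T,1/\delta,1/\varepsilon)$ and computable in polynomial time, such that for every $P\in\mathcal X_{N,\delta}$,*

$$\min_{P'\in\,\mathrm{orbit}(P)}g(P')-\varepsilon\ \le\ f(P)\ \le\ \max_{P'\in\,\mathrm{orbit}(P)}g(P')+\varepsilon .$$

*In particular, if $g$ is within $\varepsilon'$ of an invariant function $F$ on an invariant subset of $\mathcal X_{N,\delta}$, then $f$ is within $\varepsilon+\varepsilon'$ of $F$ there.*

The proof occupies Sec. IV. The number of uploads cannot be reduced to $o(N/\log N)$ unless polynomial-size $N$-qubit circuits have classical simulations in time $2^{o(N)}$, by Proposition 3.

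### C. Consequences

**Corollary 6.**

*(a) Theorem 5 holds for unconstrained networks of any width $M$, with length polynomial also in $M$, if each point is supplied at several slightly different scales. At most $2(M+N+1)$ qubits are used.*

*(b) For $N\ge5$, every continuous invariant function $\mathcal X_{N,\delta}\to[0,1]$ is a uniform limit of outputs (2). This includes functions that distinguish mirror images.*

*(c) For every language in BQP, there are polynomial-time constructible dual-equivariant networks $f_n$ and a polynomial-time encoding $x\mapsto P_x$ such that $f_{|x|}(P_x)\ge0.6$ for $x$ in the language and $f_{|x|}(P_x)\le0.4$ otherwise.*

The proof is in Appendix A.4.

## IV. Method: compiling an unconstrained network

We prove Theorem 5 in five stages:

1. Align each pair with its own point.
2. Build a reference frame from marked pairs, called leaders.
3. Run the target circuit on the unmarked pairs.
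4. Prepare superpositions of suitable leaders.
5. Convert the resulting weighted average into the output (2).

Throughout,

$$\gamma=\frac{\delta}{10},\qquad \ell=\frac{\delta\varepsilon}{10T},\qquad \kappa=\frac{\ell}{16N}.$$

### A. Singlet state alignment

Write $p_j=r_jn_j$ with $|n_j|=1$. For the analysis only, choose a right-handed orthonormal triple $(n_j',n_j'',n_j)$ and put $\xi_j=n_j'-in_j''$. Let $\uparrow,\downarrow$ denote spin along $n_j$ on both qubits of pair $j$. Then

$$\sigma_j=n_jz_j+\xi_ja_j^++\bar\xi_ja_j^-,\qquad \sigma_j'=n_jz_j'+\xi_jb_j^++\bar\xi_jb_j^-,$$

where $z_j,z_j'$ are diagonal Pauli operators and $a_j^\pm,b_j^\pm$ are raising and lowering operators. For real vectors $x,y$,

$$(x\cdot\xi_j)(y\cdot\bar\xi_j)=x\cdot y-(x\cdot n_j)(y\cdot n_j)+i\,n_j\cdot(x\times y). \tag{4}$$

In particular, $|x\cdot\xi_j|=|x\times n_j|$.

Up to a phase, $e^{i\pi K/4}$ swaps the two qubits of every pair. Hence $E'=\exp(i\sum_jp_j\cdot\sigma_j')$ is realizable. The operator $a_j^\pm$ has frequency $\pm2r_j$ under $E$, and $b_j^\pm$ has frequency $\pm2r_j$ under $E'$. Since $\delta\le r_j\le1$, tame filters separate the positive, zero and negative frequencies.

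We have

$$K=C+2(\tau+\tau^\dagger),\qquad C=\sum_jz_jz_j',\qquad \tau=\sum_ja_j^+b_j^- .$$

Filtering by $E$ makes $C$ and $\tau$ available. Hence so is

$$D=[\tau,\tau^\dagger]=\tfrac12\sum_j(z_j-z_j').$$

The operator $C$ commutes with $\tau$ and $D$, while $[D,\tau]=2\tau$. Subtracting from $K^2$ its conjugate by $e^{i\pi D/2}$ therefore gives $8C(\tau+\tau^\dagger)$. A commutator with $\tau$ shows that the product $CD$ is available.

Finally, the realizable unitary $V_0=\exp(\frac\pi4(\tau^\dagger-\tau))$ maps $\psi_0$ to a state $\Omega$ in which every pair is $\uparrow\downarrow$.

### B. A reference frame from marked pairs

For a basis state, let $S=\{j:z_j'=+1\}$ be its set of *leaders*. A *sector* is the span of the basis states with a given $S$ and given values $z_j$ for $j\in S$. The first qubits of the pairs $j\notin S$ are its *free qubits*. Formulas containing $S$ are read block by block. On each sector,

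$$u=\sum_jn_jz_j',\qquad v=\sum_{j\in S}n_jz_j,\qquad w=u\times v$$

are ordinary vectors. If $w\ne0$, set

$$e_1=\frac u{|u|},\qquad e_2=\frac w{|w|},\qquad e_3=e_1\times e_2,\qquad y_j=(e_\alpha\cdot p_j)_{\alpha=1}^3 .$$

Thus $(y_1,\dots,y_N)$ is a rotated copy of $P$. Call the sector *framed* if $|u|,|w|\ge\gamma$. The cutoff $\chi=[\,2\min(|u|,|w|)/\gamma-1\,]$ equals $1$ on framed sectors. It vanishes on the sector of $\Omega$, where $S=\emptyset$.

**Proposition 7.** *Let $h$ be tame and put $h_j=h(y_j,|u|,|w|)$. The following sector-preserving operators, taken to be zero where $\chi=0$, are available:*

$$A_\alpha[h]=\chi\sum_{j\notin S}h_j\,(e_\alpha\cdot\xi_j)\,a_j^+\quad(\alpha=1,2),\qquad Z[h]=\chi^2\sum_{j\notin S}h_jz_j .$$

*Proof.* Put $Q_S=\sum_{j\in S}z_j$, $Q=\sum_{j\notin S}z_j$ and $Q'=\sum_jz_j'$. Then

$$D+\tfrac12C=Q_S-\tfrac12Q',\qquad D-\tfrac12C=Q-\tfrac12Q'. \tag{5}$$

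An operator that preserves $S$ commutes with $Q'$. We may therefore filter such operators by $Q_S$ and by $Q$.

Write $A(x)=\sum_{j\notin S}(x\cdot\xi_j)a_j^+$. The part of $J\cdot J'$ with frequency zero under $E'$ is $u\cdot J$. Filtering it by $Q_S$ and $Q$ gives the available operators

$$A(u),\qquad G=\sum_j(u\cdot n_j)z_j,\qquad H_S=\sum_{j\in S}u_j^\perp\cdot\sigma_j ,$$

where $u_j^\perp=u-(u\cdot n_j)n_j$.

Split $J=J_S+J_F$ into its leader and free parts. The Pauli relations give

$$\tfrac i4[H_S,J\cdot J]=J_F\cdot\sum_{j\in S}u_j^\perp\times\sigma_j+\tfrac i4[H_S,J_S\cdot J_S].$$

The part with $Q_S$-frequency zero is $w\cdot J_F+W$, where $W$ acts trivially on the free qubits. Filtering by $Q$ yields $A(w)$ and

$$G_w=\sum_{j\notin S}(w\cdot n_j)z_j+W.$$

The term $W$ need not preserve sectors. However, it commutes with $A(u)$, because $u$ depends only on $S$. Therefore

$$[A(u)^\dagger,[A(u),G_w]]=2\sum_{j\notin S}|u\times n_j|^2(w\cdot n_j)z_j . \tag{6}$$

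For $x,x'\in\{u,w\}$ we also have

$$[A(x),A(x')^\dagger]=\sum_{j\notin S}(x\cdot\xi_j)(x'\cdot\bar\xi_j)z_j. \tag{7}$$

Consider the term $a_j^+$ of a free qubit in a given sector, and write $n=n_j$. Take its frequencies under $E$, $G$, (6), and the Hermitian parts of (7). By (4) and $u\cdot w=0$, these give $r_j$ and

$$\begin{aligned}
\nu_1&=u\cdot n,&\nu_2&=|u|^2-\nu_1^2,&\nu_3&=|w|^2-(w\cdot n)^2,\\
\nu_4&=\nu_1\,(w\cdot n),&\nu_5&=n\cdot(u\times w),&\nu_6&=\nu_2\,(w\cdot n).
\end{aligned}$$

From them we recover, in order,

$$|u|^2=\nu_1^2+\nu_2,\qquad w\cdot n=\frac{\nu_1\nu_4+\nu_6}{|u|^2},\qquad |w|^2=\nu_3+(w\cdot n)^2,$$

$$y_j=r_j\Big(\frac{\nu_1}{|u|},\ \frac{w\cdot n}{|w|},\ \frac{\nu_5}{|u||w|}\Big).$$

Clip $|u|$ and $|w|$ from below at $\gamma/2$ in these formulas. This changes nothing where $\chi>0$, and it still returns $\chi=0$ elsewhere. So $\chi h_j/|u|$ and $\chi h_j/|w|$ are tame functions of the frequencies. Filtering $A(u)$ and $A(w)$ gives $A_1[h]$ and $A_2[h]$.

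Finally, $|e_1\cdot\xi_j|^2+|e_2\cdot\xi_j|^2=\rho(y_j)$, where $\rho(y)=1+(y^{(3)})^2/|y|^2\ge1$ and $y^{(\alpha)}$ is the $\alpha$th coordinate. Hence

$$Z[h]=\sum_{\alpha=1,2}\big[A_\alpha[h/\rho],\,A_\alpha[1]^\dagger\big].\qquad\square$$

### C. Quantum network on the free qubits

For $a\ne b$, let $|a,b\rangle$ be the state obtained from $\Omega$ by changing pair $a$ to $\uparrow\uparrow$ and pair $b$ to $\downarrow\uparrow$. It has $S=\{a,b\}$, and its $N-2$ free qubits are all $\uparrow$. Different ordered pairs $(a,b)$ lie in different sectors.

For $\lambda\in\{0,\dots,4N-1\}$, cut $\mathbb R^3$ into cubic cells along the planes $y^{(\alpha)}\in\Gamma_\lambda$, where $\Gamma_\lambda=\ell\mathbb Z+\lambda\ell/(4N)$. Let $q,q'\in\ell\mathbb Z^3\cap[-2,2]^3$. We say that $(\lambda,q,q')$ *fits* $(a,b)$ if:

- the sector of $|a,b\rangle$ is framed;
- every coordinate of every $y_j$ with $j\ne a,b$ is at distance at least $\kappa$ from $\Gamma_\lambda$;
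- $|y_a-q|\le2\ell$ and $|y_b-q'|\le2\ell$.

**Proposition 8.** *For each $(\lambda,q,q')$ there is an available, Hermitian, sector-preserving operator $O$ with $O\Omega=0$ and the following property. If $(\lambda,q,q')$ fits $(a,b)$, then $\frac12(1-\langle a,b|O|a,b\rangle)$ is within $4T\ell$ of a value of $g$ on the orbit of $P$.*

*Proof.* Consider the polynomially many cells $c$ that meet the shell $\delta\le|y|\le1$. Put $t_\alpha(y)=\sqrt{1-(y^{(\alpha)})^2/|y|^2}$. This is a $1$-Lipschitz function of $y/|y|$, and $t_1^2+t_2^2\ge1$. On the part of $c$ inside the shell, $y/|y|$ varies by at most $2\sqrt3\,\ell/\delta<0.35$. So some $\alpha=\alpha(c)\in\{1,2\}$ satisfies $t_\alpha>1/3$ on that part. Define

$$A_c=A_{\alpha}[h_c],\qquad h_c(y)=\frac{[\,\mathrm{dist}(y,\mathbb R^3\setminus c)/\kappa\,]}{\max(t_\alpha(y),1/3)} .$$

All further operators are built from the $A_c$ and $CD$ by Lemma 1 alone. They are therefore available and preserve every sector, and the generators among them are Hermitian by construction. We evaluate them only on a sector that $(\lambda,q,q')$ fits.

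*Cell operators.* A cell has diameter less than $\delta$, so it contains at most one point. If it contains a free point $y_j$, then $A_c$ is $a_j^+$ times a phase, which we absorb into $|{\downarrow}\rangle_j$. Otherwise $A_c=0$. Hence

$$X_c=A_c+A_c^\dagger,\qquad Y_c=-i(A_c-A_c^\dagger),\qquad Z_c=[A_c,A_c^\dagger]$$

are the Pauli operators of the free qubit in $c$, or zero if there is none.

By (5), $-2CD$ equals $Q^2-Q'Q$ plus a constant on the sector. For $c\ne c'$ this gives

$$[X_c,[X_{c'},-2CD]]=-8\,Y_cY_{c'}. \tag{8}$$

Commutators with single-cell operators produce all other two-cell Pauli products. One more commutator gives $[X_cY_{c'},Y_cY_{c'}]=2iZ_cY_{c'}^2$. Here $Y_{c'}^2$ is $1$ if $c'$ holds a free qubit and $0$ otherwise.

*Numbering the qubits.* Order the cells lexicographically. Number the free qubits $(1),\dots,(N-2)$ in that order. Then

$$R=\sum_{c'<c}Z_cY_{c'}^2=\sum_k(k-1)\,z_{(k)}$$

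is available, and so is

$$A_{c,k}=\frac1N\sum_{t=0}^{N-1}e^{-2\pi it(k-1)/N}\,e^{i\pi tR/N}A_c\,e^{-i\pi tR/N}.$$

This operator equals $A_c$ if $c$ holds qubit $(k)$, and zero otherwise. Hence $A_{(k)}=\sum_cA_{c,k}$ is the raising operator of qubit $(k)$. As in (8), all one- and two-qubit Pauli operators on the numbered qubits are available.

*Reading the data.* Let $\tilde y_{(k)}$ be the center of the cell that holds qubit $(k)$. Weighting $\sum_cA_{c,k}$ by the $\alpha$th coordinate of the center of $c$ gives $\tilde y^{(\alpha)}_{(k)}A_{(k)}$. A commutator with $A_{(k)}^\dagger$ gives $\tilde y_{(k)}^{(\alpha)}Z_{(k)}$. Conjugation by a swap moves this generator to any other free qubit.

Identify $\uparrow$ with $0$. We can now realize, gate by gate, a unitary $U$ that acts on the free qubits as the given circuit with input

$$\tilde P=(\tilde y_{(1)},\dots,\tilde y_{(N-2)},q,q').$$

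Put $O=U^\dagger Z_{(1)}U$, where $Z_{(1)}=[A_{(1)},A_{(1)}^\dagger]$. Then $\langle a,b|O|a,b\rangle=1-2g(\tilde P)$. Each point of $\tilde P$ is within $2\ell$ of the corresponding point in a reordering of $(y_1,\dots,y_N)$, so (3) gives the claimed accuracy. Every $A_c$ vanishes on the sector of $\Omega$, and hence so does $O$. $\square$

### D. Weighted leader selection

Call a vector $\phi(P)\perp\Omega$ *reachable* if $|\phi\rangle\langle\Omega|$ is available. Let $\Pi_k$ project onto the states in which exactly $k$ pairs differ from $\uparrow\downarrow$. We use two rules.

**(R1)** *If $H$ is available and $k\ge1$, then $\Pi_kH\Omega$ is reachable.* Indeed, $\sum_kk\Pi_k=\frac14V_0(K+3N)V_0^\dagger$ and its square are available. Under these two operators, $\Pi_kH\Pi_l$ has frequencies $k-l$ and $k^2-l^2$. These integers determine $(k,l)$ when $k\ne l$, so Lemma 2 isolates $\Pi_kH\Pi_0$.

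**(R2)** *If $\phi$ is reachable, $H$ is available and $H^\dagger\Omega=0$, then $H\phi$ is reachable.* Indeed, $[H,|\phi\rangle\langle\Omega|]=H|\phi\rangle\langle\Omega|$.

Let $\zeta=(i,\lambda,q,q')$ range over the polynomially many tuples with $i\in\{1,2\}$.

**Proposition 9.** *There are reachable vectors $\phi_\zeta$, each a linear combination of states $|a,b\rangle$ that $(\lambda,q,q')$ fits, such that $\sum_\zeta\|\phi_\zeta\|^2\ge(\delta/14)^2$ for all $P\in\mathcal X_{N,\delta}$.*

*Proof. Initial vectors.* Keep the part of $J\cdot J'$ with zero frequency under $E$ and positive frequency under $E'$. This is

$$B=\sum_{j,k}(n_j\cdot\xi_k)\,z_jb_k^+ .$$

Both $B\Omega$ and $\tau^\dagger\Omega$ are reachable by (R1), and $B^\dagger\Omega=\tau\Omega=0$. Put $m=\sum_jn_j$. By (R2), the following vectors are reachable:

$$\begin{aligned}
\phi^{(1)}&=\tau^\dagger B\,\Omega=\sum_{a\ne b}(m\cdot\xi_a)|a,b\rangle,\\
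\phi^{(2)}&=\tfrac12(\tau^\dagger B-B\tau^\dagger)\,\Omega=\sum_{a\ne b}(n_b\cdot\xi_a)|a,b\rangle .
\end{aligned}\tag{9}$$

Their amplitudes have moduli $|m\times n_a|$ and $|n_a\times n_b|$.

*Frequencies.* We will filter $|\phi^{(i)}\rangle\langle\Omega|$, using its decomposition into the terms $|a,b\rangle\langle\Omega|$. Put $s=\sum_{j\ne a,b}n_j$. In the sector of $|a,b\rangle$,

$$v=n_a-n_b,\qquad u+s=n_a+n_b,\qquad m=u+2s. \tag{10}$$

The term $|a,b\rangle\langle\Omega|$ has the following frequencies:

- $-2r_b$ under $E$;
- $2r_a$ under $EE'$;
- $u\cdot(v+s)+|m|^2$ under $G$;
- $\chi^2\sum_{j\ne a,b}h_j$ under $Z[h]$.

One choice of $h$ gives the frequency $\beta=\chi^2\min(|u|,|w|)$. If $\beta>\gamma$, the sector is framed. On framed sectors, other choices of $h$ give $|u|$, $|w|$, the three coordinates $e_\alpha\cdot s$, and

$$\Delta_\lambda=\sum_{j\ne a,b}\ \sum_{\alpha=1}^3\big[\,2-\mathrm{dist}(y_j^{(\alpha)},\Gamma_\lambda)/\kappa\,\big].$$

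By (10), the frequency under $G$ then determines $u\cdot v$. The identity

$$|u|^2v=(u\cdot v)u+w\times u$$

gives the coordinates of $v$ in the frame. Together with (10) and the two radii, this expresses $y_a$ and $y_b$, on framed sectors, as tame functions of boundedly many frequencies.

*Weights.* It follows that

$$\omega=\Big[\frac\beta\gamma-1\Big]\,\big[1-\Delta_\lambda\big]\,\Big[2-\frac{|y_a-q|}\ell\Big]\,\Big[2-\frac{|y_b-q'|}\ell\Big]$$

is a tame function of the frequencies. Its first factor vanishes on unframed sectors, and $\omega\neq0$ only if $(\lambda,q,q')$ fits $(a,b)$. Let $\phi_\zeta$ be $\phi^{(i)}$ with each amplitude multiplied by $\omega$. It is reachable by Lemma 2.

*Total weight.* In the sector of $|a,b\rangle$, the vector $w$ is

$$w_{ab}=-4\,n_a\times n_b-m\times n_a+m\times n_b. \tag{11}$$

Let $\mu=\max_{a,b}|w_{ab}|$. Summing (11) over $b\ne a$ gives $(4-N)\,m\times n_a$. Since $N\ge5$,

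$$|m\times n_a|\le\frac{N-1}{N-4}\,\mu\le4\mu\qquad\text{for all }a.$$

Then (11) gives $4|n_a\times n_b|\le9\mu$ for all $a,b$. Nondegeneracy implies $\mu\ge4\delta/9$.

Take a pair $(a,b)$ that attains $\mu$. By (11), one of $|n_a\times n_b|$, $|m\times n_a|$ and $|m\times n_b|$ is at least $\mu/6>\delta/14$. After exchanging $a$ and $b$ if necessary, one of the vectors (9) has an amplitude at least this large at $|a,b\rangle$.

It remains to choose $(\lambda,q,q')$ so that $\omega=1$ for this pair.

- Since $|v|\le2$, we have $|u|\ge\mu/2\ge2\gamma$. Hence $\beta\ge2\gamma$.
- The shifts are spaced by $4\kappa$, so each coordinate of a free point is closer than $2\kappa$ to $\Gamma_\lambda$ for at most one $\lambda$. There are fewer than $4N$ such coordinates, so $\Delta_\lambda=0$ for some $\lambda$.
- The lattice points $q,q'$ nearest to $y_a,y_b$ are within $\ell$ of them.

For this choice of $\zeta$, we have $\|\phi_\zeta\|\ge\delta/14$. $\square$

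### E. Readout

Let $O_\zeta$ be the operator of Proposition 8 for $(\lambda,q,q')$, and define the real numbers

$$d_0=\sum_\zeta\langle\phi_\zeta|\phi_\zeta\rangle,\qquad d_1=\sum_\zeta\langle\phi_\zeta|O_\zeta|\phi_\zeta\rangle,\qquad \bar g=\frac12\Big(1-\frac{d_1}{d_0}\Big).$$

The operator $O_\zeta$ has no matrix elements between different states $|a,b\rangle$. Hence $\bar g\in[0,1]$ is a convex combination of numbers, each within $4T\ell\le0.4\,\varepsilon$ of a value of $g$ on the orbit of $P$. We now make the network output $\bar g$.

The unit vector $\Phi=\tau^\dagger\Omega/\sqrt N$ is reachable and has one leader. Reachable vectors $\phi,\phi'$ with two leaders are orthogonal to both $\Omega$ and $\Phi$, so

$$\Big[\,|\Phi\rangle\langle\Omega|,\ \big[\,|\Omega\rangle\langle\phi|,\ |\phi'\rangle\langle\Omega|\,\big]\Big]=\langle\phi|\phi'\rangle\,|\Phi\rangle\langle\Omega| .$$

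By (R2), $O_\zeta\phi_\zeta$ is reachable. Summing over $\zeta$ and taking a commutator with $|\Omega\rangle\langle\Phi|$ gives the available operators

$$d_k\big(|\Phi\rangle\langle\Phi|-|\Omega\rangle\langle\Omega|\big),\qquad k=0,1. \tag{12}$$

Let $\Xi$ be the normalization of $\sum_{i<j}(\sigma_i\cdot\sigma_j)\psi_0$, which does not depend on $P$. In each summand, two pairs are triplets coupled to total spin zero and all other pairs are singlets. Since $H^+_{ij}$ is four times the scalar product of the two pair spins,

$$\sum_{i<j}H^+_{ij}\,\Xi=-8\,\Xi,\qquad \sum_{i<j}H^+_{ij}\,\psi_0=0. \tag{13}$$

The vector $V_0\Xi$ is reachable, by (R1) with $k=2$ and $H=V_0(J\cdot J)V_0^\dagger$. It is orthogonal to $\Phi$ and $\Omega$. So $|V_0\Xi\rangle\langle\Omega|$ has frequencies $d_0$ and $d_1$ under (12).

Define $\vartheta\in[0,\pi/2]$ by letting $\sin^2\vartheta$ be $\bar g$ clipped to $[\varepsilon/4,\,1-\varepsilon/4]$. Since $d_0\ge(\delta/14)^2$, the angle $\vartheta$ is a tame function of $(d_0,d_1)$. Lemma 2 and conjugation by $V_0^\dagger$ make $\vartheta|\Xi\rangle\langle\psi_0|$ available. We can therefore realize

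$$\exp\big(\vartheta|\Xi\rangle\langle\psi_0|-\vartheta|\psi_0\rangle\langle\Xi|\big):\quad\psi_0\longmapsto\cos\vartheta\,\psi_0+\sin\vartheta\,\Xi .$$

By (13), the output (2) of this unitary is $\sin^2\vartheta$. The observable in (2) has norm at most $N^2/2$. Realizing the unitary to error $\varepsilon/(4N^2)$ thus changes the output by at most $\varepsilon/4$. The total error is at most $0.4\,\varepsilon+\varepsilon/4+\varepsilon/4<\varepsilon$.

Every sum and product above has polynomial length, and every filter function is explicit and independent of $P$. Lemmas 1 and 2 were nested an absolutely bounded number of times. The length and the construction time are therefore polynomial. This proves Theorem 5. $\square$

### F. Comparison to other universality results

The closest result is that of Castro-Silva, Dancy and Strelchuk [7, Theorem 1.4], in the symmetric circuit model of [12]. They treat permutations of a discrete input and run the target algorithm on polynomially many additional wires, some of which the group fixes. Theorem 5 has no additional wires and also imposes a continuous symmetry. Its trainable gates all lie in an algebra of polynomial dimension.

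Hu et al. [13] obtain universality under global control from a designed symmetry-breaking field. Here the inhomogeneity is the input. It is unknown when the gates are chosen and may itself be symmetric, and one gate sequence of polynomial length must work for every input.

Invariance can also be imposed from outside, by giving randomly transformed inputs to a non-equivariant circuit [14]. That approach leaves open what equivariant gates can compute.

Several ideas in the proof have precedents. The average $\bar g$ is a form of frame averaging [15]. Weights that vanish on ill-conditioned frames follow [16, 17], and [17] explains why a single continuous choice of frame is in general impossible. Choosing a leader by a single shared excitation follows [18], and internal reference frames are reviewed in [19]. The new step is to carry out these operations coherently and efficiently on the data qubits themselves, using only collective gates.

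## V. Conclusion and Discussion

The power of dual-equivariant networks depends on their access to the data. With a bounded number of uploads they are classically simulable. With polynomially many, they compute every invariant function of nondegenerate clouds that an unconstrained quantum network computes efficiently. The small dimension of the equivariant gate space is therefore no obstacle to quantum advantage on point clouds.

The theorem concerns expressivity. Its polynomial has a very large degree, and it does not show that training finds the required angles. It also excludes nearly collinear clouds, nearly coincident points and points near the origin. Open problems include removing these exclusions where possible, closing the factor of two in width, and deciding whether every unbounded number of uploads already gives superpolynomial classical hardness.

## Appendix A: Proofs

### 1. Proofs of Lemmas 1 and 2

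*Lemma 1.* A network is inverted by reversing it and inverting each factor, and errors add under products. Conjugation follows from $e^{itUHU^\dagger}=Ue^{itH}U^\dagger$. By bilinearity, it remains to treat real combinations and commutators of Hermitian operators.

For $|t|\le1$, the $n$-step Trotter product for $\sum_kc_kH_k$ has error $O((\sum_k|c_k|\|H_k\|)^2/n)$. For commutators,

$$e^{isA}e^{isB}e^{-isA}e^{-isB}=e^{-s^2[A,B]}+O\big(s^3(\|A\|+\|B\|)^3\big).$$

Repeating this $n$ times with $s=\sqrt{|t|/n}$ has error $O((\|A\|+\|B\|)^3/\sqrt n)$. Exchanging $A$ and $B$ reverses the sign. In both cases $n=\mathrm{poly}(\Lambda,1/\eta)$ gives error $\eta/2$. We then realize each factor to error $\eta/2$ divided by the number of factors. $\square$

*Lemma 2.* Replace each Hermitian $G$ in the list by $e^{iG/b}$, where $b$ is a polynomial upper bound on $2\|G\|$. The rescaled frequencies lie in $[-1,1]$. Cut off the rescaled $h$ outside this interval and extend it periodically. We now have unitaries $U_1,\dots,U_d$, with $d=O(1)$, and a tame function on the $d$-torus.

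Its Fejér mean $h_n(\nu)=\sum_{|k|_\infty<n}c_ke^{ik\cdot\nu}$ has uniform error $O(\mathrm{Lip}(h)\log n/n)$. The coefficients satisfy $|c_k|\le\|h\|_\infty$ and can be computed to inverse-polynomial precision by Riemann sums. With $U^k=U_1^{k_1}\cdots U_d^{k_d}$,

$$\sum_kc_k\,U^kH(U^k)^\dagger=\sum_xh_n(\nu(x))H_x .$$

By the norm hypothesis, $n=\mathrm{poly}(\Lambda,1/\eta)$ makes this $\eta$-close to the target operator. The estimates for Lemma 1 realize the exponentials of its Hermitian parts with length $\mathrm{poly}(\Lambda,n,1/\eta)$. $\square$

### 2. Proof of Proposition 3

For basis strings $x,y\in\{1,\dots,4\}^N$, let $k\in\{0,\dots,N\}^{16}$ count the occurrences of each value of $(x_j,y_j)$. An invariant operator $M$ has entries $\langle x|M|y\rangle=M(k)$. Extend $M(k)$ by zero to $\mathbb Z_{N+1}^{16}$. Fourier inversion gives

$$M=\sum_{t\in\mathbb Z_{N+1}^{16}}\widehat M(t)\,X_t^{\otimes N},\qquad (X_t)_{\alpha\beta}=e^{2\pi it_{\alpha\beta}/(N+1)},\qquad|\widehat M(t)|\le\|M\| . \tag{14}$$

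Since $X^{\otimes N}Y^{\otimes N}=(XY)^{\otimes N}$, invariant operators can be multiplied in polynomial time. They can also be exponentiated in polynomial time, by scaling, Taylor expansion and repeated squaring. So we may merge the gates between uploads into $L+1$ invariant unitaries.

Expand these unitaries by (14) in both the bra and the ket, and expand $H^\pm_{ij}$ into its twelve Pauli terms. This gives $12(N+1)^{32(L+1)}$ terms. The uploads and $\psi_0$ are products over pairs, so each term factorizes into $N$ computations with $4\times4$ matrices. All terms have magnitude $2^{O(NL)}$, so polynomially many bits of precision suffice.

It remains to compute the entries of the generators. This is immediate for (1). The generator $P_k^\pm$ of [3] is $1/k!$ times a sum of $k$-cycles. The sum runs over all ordered $k$-tuples of distinct pairs and all choices of one qubit in each pair, with a factor $\pm1$ for every second qubit chosen. Put $Y_{ab}=|a\rangle\langle b|\otimes I\pm I\otimes|a\rangle\langle b|$. Expanding each cycle in matrix units gives

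$$P_k^\pm=\frac1{k!}\sum_{i\in\{0,1\}^k}\ \sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{l=1}^kY^{(j_l)}_{i_li_{l+1}},\qquad i_{k+1}=i_1 .$$

Let $c_{ab}$ count the indices $l$ with $(i_l,i_{l+1})=(a,b)$, and let $t=(t_{ab})$ be a $2\times2$ matrix of variables. The inner sum is $\prod c_{ab}!$ times the coefficient of $\prod t_{ab}^{c_{ab}}$ in $(I+\sum t_{ab}Y_{ab})^{\otimes N}$. The number of strings $i$ with these counts is the coefficient of the same monomial in $\mathrm{Tr}(t^k)$. Entry by entry, these are polynomials of degree at most $N$ in four variables, so they can be expanded in polynomial time. $\square$

### 3. Proof of Observation 4

Let $\varsigma_0=I$ and let $\varsigma_1,\varsigma_2,\varsigma_3$ be the Pauli matrices. For a suitable orientation, a $k$-cycle of qubits equals

$$2^{-k}\sum_\alpha\mathrm{Tr}(\varsigma_{\alpha_1}\cdots\varsigma_{\alpha_k})\,\varsigma_{\alpha_1}\otimes\cdots\otimes\varsigma_{\alpha_k}.$$

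In $P_k^-$, the signed choice of qubit replaces each tensor factor by $\varsigma_\alpha\otimes I-I\otimes\varsigma_\alpha$, which vanishes for $\alpha=0$. For $\alpha\ne0$ we have $\varsigma_\alpha^{\mathsf T}=-\varsigma_2\varsigma_\alpha\varsigma_2$. Reversing the tuple of pairs therefore multiplies the trace by $(-1)^k$. For odd $k$, each tuple cancels its reversal.

Let $\Sigma$ swap the two qubits of every pair. It commutes with $P_k^+$ and $H^\pm_{ij}$. Also $\Sigma P_k^-\Sigma=(-1)^kP_k^-=P_k^-$, by the previous paragraph. Since a singlet is $\mathrm{SU}(2)$-invariant and odd under the swap,

$$\Sigma E(P)\psi_0=(-1)^NE(-P)\psi_0.$$

HyQuRP applies one upload followed by gates generated by the $P_k^\pm$. All its measured values therefore agree on $P$ and $-P$. $\square$

### 4. Proof of Corollary 6

Lemmas 1 and 2 hold, with the same proofs, for unconstrained networks. In that model, call a real function $x(P)$ *readable* if $x(P)Z_k$ is available for each qubit $k$. Coordinates are readable, and polynomial-size sums of readable functions are readable. So is a tame function of boundedly many readable functions: filter a raising operator, then take a commutator with the lowering operator. Any readable function can serve as a rotation angle.

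*(a)* Put $k=\lceil(M+2)/N\rceil$ and $\eta=\delta\varepsilon/(8kT)$. Replace each $p_j$ by the $k$ points $(1-i\eta)p_j$ with $0\le i<k$. This operation is equivariant, and the new cloud lies in $\mathcal X_{kN,\eta\delta}$. Copies of one point are within $\delta/8$ of each other, while copies of different points are at least $3\delta/4$ apart.

Let $\hat p_1,\dots,\hat p_{kN}$ be the new points, in any order and orientation. The function

$$\iota_j=\Big[\,1-\sum_{i<j}\big[\,2-4|\hat p_i-\hat p_j|/\delta\,\big]\Big]$$

is $1$ for the first copy of each point and $0$ otherwise. The $l$th such representative is

$$\sum_j\iota_j\,\Big[\,1-\big|l-\textstyle\sum_{i\le j}\iota_i\big|\,\Big]\,\hat p_j ,$$

and its coordinates are readable. An unconstrained network of polynomial size on $M\le kN-2$ qubits can thus evaluate $g$ on the representatives to error $\varepsilon/4$. By (3), the rescaling changes $g$ by at most $2Tk\eta\le\varepsilon/4$. Apply Theorem 5 with accuracy $\varepsilon/2$, and note that $kN\le M+N+1$.

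*(b)* Fix $N$, and let $F$ be the target function. Approximate $\arcsin\sqrt F$ uniformly on the compact set $\mathcal X_{N,\delta}$ by a polynomial in the $3N$ coordinates. With no requirement on length, this polynomial is readable. Rotating one qubit by this angle gives an unconstrained network whose output is uniformly close to $F$. Apply Theorem 5.

*(c)* Take a uniform circuit family for the language with error at most $1/3$. For inputs of length $n$, choose a polynomially bounded $N\ge5$ such that the circuit has at most $N-2$ qubits. Pad $x$ with zeros to length $N$.

Give point $j$ the radius $(2j-1+x_j)/(2N)$. Place the first $N-1$ points on one ray and the last point on a perpendicular ray. Then $P_x\in\mathcal X_{N,1/(2N)}$. On the whole orbit of $P_x$,

$$x_k=\sum_j\big[\,1-2N\big||p_j|-k/N\big|\,\big],$$

and the right-hand side is readable. An unconstrained network independent of $x$ can therefore prepare $|x\rangle$ and run the circuit, with additional error $0.01$ in its acceptance probability. Apply Theorem 5 with $\varepsilon=0.01$. $\square$
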